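\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}

\begin{document}

\title{\textsc{Payoff-Blind Imitation and \\ Concave Relative Payoff Games on the Line}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract} A player who knows a pure saddle point of a symmetric zero-sum game cannot be beaten. We ask how much of this guarantee remains in repeated play if she sees her opponent's actions but never a payoff. She knows only the action set, a compact set $X$ of real numbers, and that payoffs are concave and Lipschitz in the own action. For every $X$ we determine her least worst-case loss over $T$ rounds up to absolute constants. After normalization it is $\inf_{r>0}\max\{N(r),Tr^2\}$, where $N(r)$ is the largest number of actions that are pairwise at least $r$ apart. Thus the loss has order $T^{1/3}$ on an interval and $\min\{n,T^{1/3}\}$ on $n$ equally spaced actions, and it stays bounded if and only if $X$ is finite. A deterministic rule of partial imitation attains these orders, and no randomized rule does better. The orders for intervals and equally spaced actions persist if the concave payoffs are merely bounded. Without symmetry, or with two-dimensional actions, a loss of order $\sqrt{T}$ can be unavoidable. We apply the results to relative payoffs in rent seeking and in a class of Cournot duopolies with nonlinear demand.

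\noindent \textbf{JEL-Classifications: } C72, C73, D83.
\end{abstract}

\thispagestyle{empty}

\newpage \setcounter{page}{1}\setlength{\baselineskip}{1.5em}

\section{Introduction}

An existence theorem for pure saddle points tells a player that some action is safe, but not which one. Can she use such a theorem if she knows that its hypothesis holds and never learns anything else about the payoffs? Two answers are known for repeated symmetric games in which the opponent's actions are observed. Feldman, Kalai, and Tennenholtz (2010) gave a randomized ``copycat'' rule that, in any symmetric game with $n$ actions and bounded payoffs, falls behind the opponent by $O(n\sqrt{T})$ in expectation over $T$ rounds. Duersch, Oechssler, and Schipper (2014) showed that tit-for-tat never falls behind by more than the largest one-round payoff difference if and only if the game has an exact potential. The first result uses no structure beyond symmetry. The second requires relative payoffs to be additively separable.

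Additive separability is one of two kinds of second-order conditions from which Duersch, Oechssler, and Schipper (2010) derive pure saddle points in symmetric zero-sum games. The other is quasiconcavity and, as a special case, concavity. In this paper we ask what the second kind is worth to a player who sees no payoffs. Quasiconcavity is not enough for a deterministic rule, which can be made to lose a constant amount per round even with three actions. Concavity is worth a great deal. Let the action set be a compact set $X\subseteq[0,1]$ containing $0$ and $1$, and let payoffs be concave and $1$-Lipschitz in the own action. We show that the least worst-case loss over $T$ rounds lies between two absolute multiples of
\begin{equation*}
\kappa(X,T)=\inf_{r>0}\max\{N(r),Tr^2\},
\end{equation*}
where $N(r)$ is the largest number of actions that are pairwise at least $r$ apart (Theorem~\ref{main}). The upper bound is attained by one deterministic rule for all $T$, and the lower bound applies to randomized rules as well. On an interval the loss has order $T^{1/3}$. This is below the copycat's $\sqrt{T}$, although there is a continuum of actions. On a finite set the loss is bounded, and the best bound valid for all $T$ has the order of the number of actions. The upper bounds $O(T^{1/3})$ and $O(|X|)$ also hold for concave payoffs that are only bounded, and possibly discontinuous (Theorem~\ref{bounded}).

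The results apply to symmetric two-player games on the line whose relative payoffs are bounded and concave. Examples are rent seeking and Cournot duopoly with moderately curved demand. In rent seeking, for instance, tit-for-tat falls behind at a linear rate, while our rule falls behind by $O(T^{1/3})$.

Play without payoff observations has also been studied by Blum and Dutz (2024), who exploit behaviorally biased opponents, and by Ablin and Cohen (2025), who analyze the copycat by online convex optimization and treat Markov games. The rule ``imitate-if-better'' of Duersch, Oechssler, and Schipper (2012) differs from all of these, because it must be told who won each round. We know of no earlier bound that exploits concavity without payoff observations. Some of our tools are familiar. On an interval, the simplest form of our rule is the adaptive expectations formula of Nerlove (1958). The idea of canceling one round against another is that of Feldman, Kalai, and Tennenholtz, whose rule balances each action profile against its mirror image. We cancel \emph{fractions} of rounds with \emph{different} profiles, by pairing the upcrossings and downcrossings of a single counter. The restarts and potential functions used below are standard in online learning (see Cesa-Bianchi and Lugosi, 2006).

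Section 2 proves the bounds for symmetric zero-sum games and shows why their hypotheses are needed. Section 3 turns to relative payoff games, finite population evolutionary stable strategies, and examples.

\section{Blind Rules in Symmetric Zero-Sum Games}

A symmetric two-player zero-sum game $(X,\Delta)$ is given by an action set $X$ and a function $\Delta:X\times X\longrightarrow\mathbb{R}$ with $\Delta(y,x)=-\Delta(x,y)$. Here $\Delta(y,x)$ is the payoff from playing $y$ against $x$. Unless stated otherwise, $X$ is a compact subset of $[0,1]$ that contains $0$ and $1$. An affine change of units brings every compact set of at least two real numbers into this form.

\begin{defin}[Concave game] The game $(X,\Delta)$ is concave if for all $x\in X$ and all $a<b<c$ in $X$,
\begin{equation*}
\frac{\Delta(b,x)-\Delta(a,x)}{b-a}\geq\frac{\Delta(c,x)-\Delta(b,x)}{c-b}.
\end{equation*}
We write $\mathcal{B}(X)$ for the class of concave games with $|\Delta|\leq1$, and $\mathcal{L}(X)$ for the class of concave games with $|\Delta(y,x)-\Delta(y',x)|\leq|y-y'|$ for all $x,y,y'\in X$.
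\end{defin}

Since $\Delta(x,x)=0$, we have $\mathcal{L}(X)\subseteq\mathcal{B}(X)$. By skew-symmetry a concave game is convex in its second argument, and a game in $\mathcal{L}(X)$ is $1$-Lipschitz in that argument too. A finite concave game has single-peaked columns, so it has a pure saddle point by Theorem 2 of Duersch, Oechssler, and Schipper (2010).

The game is played repeatedly. In round $t$ our player chooses $x_t$ and her opponent chooses $y_t$.

\begin{defin}[Blind rule] A blind rule chooses $x_t\in X$ as a function of $y_1,\ldots,y_{t-1}$ and, if it is randomized, of a private random variable. Its loss on a class of games $\mathcal{G}$ over $T$ rounds is
\begin{equation*}
\sup_{\Delta\in\mathcal{G}}\ \sup_{y_1,\ldots,y_T\in X}\ \mathbb{E}\sum_{t=1}^T\Delta(y_t,x_t).
\end{equation*}
\end{defin}

All our upper bounds use deterministic rules. They therefore hold against an opponent who knows the game and sees $x_t$ before he moves. Our lower bounds for randomized rules need only an opponent who fixes his sequence of actions in advance.

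The rule we study measures actions on one of two \emph{scales}: the linear scale $\varphi(x)=x$ or the arcsine scale $\varphi(x)=\arcsin\sqrt{x}$. For both, $\varphi(b)-\varphi(a)\geq b-a$ whenever $a<b$, and $\varphi(x)+\varphi(1-x)$ is constant. Let $N_\varphi(r)$ be the largest number of points of $\varphi(X)$ that are pairwise at least $r$ apart. For the linear scale we write $N(r)$.

\begin{defin}[Partial imitation] Fix a scale $\varphi$ and a number $0<r\leq\frac12$. Let $U$ be the set of real numbers at distance at most $r$ from $\varphi(X)$, and let
\begin{equation*}
\Lambda(u)=\frac2r\int_{\varphi(1/2)}^u\mathbf{1}_U(w)\,dw.
\end{equation*}
The player keeps the counter $S_1=0$, $S_{t+1}=S_t+y_t-x_t$. In round $t$ she finds the point $u_t\in U$ that minimizes $|\Lambda(u)-S_t|$, and plays the action $x_t\in X$ that minimizes $|\varphi(x)-u_t|$. In both steps she takes the smallest minimizer.
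\end{defin}

Thus a target $u_t$ moves slowly in the direction of the opponent's deviation, skips the wide gaps of the action set, and is rounded to the nearest action. For $X=[0,1]$ and the linear scale the rule is simply
\begin{equation*}
x_1=\tfrac12,\qquad x_{t+1}=x_t+\tfrac r2(y_t-x_t).
\end{equation*}

We will offset rounds in which the opponent plays above the player against rounds in which he plays below her. For actions $a<b$ define the slope
\begin{equation*}
s(a,b)=\frac{\Delta(b,a)}{b-a}.
\end{equation*}
By skew-symmetry, this is the slope over $[a,b]$ of \emph{both} $\Delta(\cdot,a)$ and $\Delta(\cdot,b)$. In a concave game $s$ is therefore nonincreasing in each argument. For $\Delta\in\mathcal{B}(X)$ it follows that
\begin{equation}\label{slopes}
-\frac1{1-a}\leq s(a,1)\leq s(a,b)\leq s(0,b)\leq\frac1b.
\end{equation}

\begin{lem}\label{pair} Let either $\varphi$ be the linear scale and $\Delta\in\mathcal{L}(X)$, or $\varphi$ be the arcsine scale and $\Delta\in\mathcal{B}(X)$. Let $x<y$ and $y'<x'$ be actions, and put $\delta=y-x$ and $\delta'=x'-y'$.
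\begin{itemize}
\item[(i)] If no action $z$ satisfies $x<z<x'$, then $s(x,y)\leq s(y',x')$.

\item[(ii)] If $\varphi(x')-\varphi(x)\leq r(\delta+\delta')$ with $0<r\leq\frac12$, then
\begin{equation*}
s(x,y)-s(y',x')\leq4r^2\left(\frac1\delta+\frac1{\delta'}\right).
\end{equation*}
\end{itemize}
\end{lem}

\noindent \textsc{Proof. } We distinguish three cases.

Case A ($y'\leq x$ and $x'\leq y$): Monotonicity gives $s(x,y)\leq s(y',y)\leq s(y',x')$, so both conclusions hold. The hypothesis of (i) forces this case. Hence only (ii) remains.

Case B ($x<y'<x'$): Write $z=y'$, so that $0<z<1$. We have
\begin{equation*}
\delta'<x'-x\leq\varphi(x')-\varphi(x)\leq\tfrac12(\delta+\delta').
\end{equation*}
This implies $\delta'<\delta$ and then $x'-x<\delta$, that is, $x'<y$. Thus $s(z,x')\geq s(z,y)$, and
\begin{equation}\label{defD}
\delta\,[s(x,y)-s(z,x')]\leq\delta\,[s(x,y)-s(z,y)]=\Delta(y,x)-\Delta(y,z)-(z-x)s(z,y).
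\end{equation}
Denote the right-hand side by $D$. We claim that
\begin{equation}\label{boundD}
\delta'D\leq2(\varphi(x')-\varphi(x))^2.
\end{equation}

If $\Delta\in\mathcal{L}(X)$, then $D\leq2(z-x)$. Since $\delta'=x'-z$, this gives (\ref{boundD}) for the linear scale.

If $\Delta\in\mathcal{B}(X)$, then convexity of $\Delta(y,\cdot)$ yields
\begin{equation*}
\frac{\Delta(y,x)-\Delta(y,z)}{z-x}\leq\frac{\Delta(y,0)-\Delta(y,z)}{z}\leq\frac2z.
\end{equation*}
By (\ref{slopes}) we also have $-s(z,y)\leq1/(1-z)$. Hence $D\leq2(z-x)/(z(1-z))$. Moreover,
\begin{eqnarray*}
\frac{(x'-z)(z-x)}{z(1-z)} & = & 1-\frac{xx'}{z}-\frac{(1-x)(1-x')}{1-z}\\
& \leq & 1-\left(\sqrt{xx'}+\sqrt{(1-x)(1-x')}\right)^2\\
& = & \sin^2(\varphi(x')-\varphi(x)),
\end{eqnarray*}
where the inequality is Cauchy--Schwarz. This gives (\ref{boundD}) for the arcsine scale.

From (\ref{defD}), (\ref{boundD}) and $\delta+\delta'\leq2$ we obtain
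\begin{equation*}
\delta\delta'\,[s(x,y)-s(y',x')]\leq2r^2(\delta+\delta')^2\leq4r^2(\delta+\delta'),
\end{equation*}
which is (ii).

Case C ($x<y<x'$): Reflect the game by $a\mapsto1-a$, and replace $(x,y,x',y')$ by $(1-x',1-y',1-x,1-y)$. This exchanges $\delta$ and $\delta'$, preserves the hypotheses and the difference of the two slopes, and leads to Case B.\hfill $\Box$

\begin{prop}\label{upper} The loss of partial imitation over $T$ rounds is at most
\begin{equation*}
16N_\varphi(r)+3+4r^2T
\end{equation*}
on $\mathcal{L}(X)$ if the scale is linear, and on $\mathcal{B}(X)$ if it is the arcsine scale. If all distinct points of $\varphi(X)$ are at least $r$ apart, then the term $4r^2T$ can be dropped.
\end{prop}

\noindent \textsc{Proof. } Put $\varepsilon=0$ if all distinct points of $\varphi(X)$ are at least $r$ apart, and $\varepsilon=4r^2$ otherwise. Fix a game in the class and a sequence of actions of the opponent. Let $\mathrm{Leb}$ denote Lebesgue measure.

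Step 1 (The counter is bounded): The function $\Lambda$ is continuous, nondecreasing, and constant on each gap of the compact set $U$. Hence $J=\Lambda(U)$ is a compact interval, and $\Lambda(u_t)$ is the point of $J$ nearest to $S_t$. Since $0,1\in X$, the interior of $J$ contains $0$.

Take a largest set of points of $\varphi(X)$ that are pairwise at least $r$ apart. Every point of $U$ is within $2r$ of this set. So $\mathrm{Leb}(U)\leq4rN_\varphi(r)$, and $J$ has length at most $8N_\varphi(r)$. If $S_t\geq\max J$, then $x_t=1$ and the counter cannot rise. If $S_t\leq\min J$, then $x_t=0$ and it cannot fall. As it moves by at most $1$ per round,
\begin{equation}\label{counter}
|S_t|\leq8N_\varphi(r)+1\quad\mbox{for all }t.
\end{equation}

Step 2 (Decomposition by levels): Rounds with $y_t=x_t$ contribute nothing. For every other round let
\begin{equation*}
g_t=\frac{\Delta(y_t,x_t)-\varepsilon}{|y_t-x_t|}.
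\end{equation*}
Say that round $t$ \emph{crosses} the level $\sigma\in\mathbb{R}$ if $\sigma$ lies strictly between $S_t$ and $S_{t+1}$. These levels form an interval of length $|y_t-x_t|$. Therefore
\begin{equation}\label{levels}
\sum_{t=1}^T\Delta(y_t,x_t)\leq\varepsilon T+\int_{\mathbb{R}}\ \sum_{t\leq T:\ t\text{ crosses }\sigma}g_t\ d\sigma.
\end{equation}

Step 3 (Opposite crossings cancel): Suppose that round $t$ crosses a level upward and round $t'$ crosses the same level downward. We claim that $g_t+g_{t'}\leq0$. Write $x,y,u$ and $x',y',u'$ for the actions and targets in these two rounds. In the notation of Lemma~\ref{pair}, we have $0<S_{t'}-S_t<\delta+\delta'$ and
\begin{equation*}
g_t+g_{t'}=s(x,y)-s(y',x')-\varepsilon\left(\frac1\delta+\frac1{\delta'}\right).
\end{equation*}
If no action $z$ satisfies $x<z<x'$, the claim follows from Lemma~\ref{pair}(i).

Suppose there is such a $z$. Since $x$ and $x'$ are obtained by rounding $u$ and $u'$,
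\begin{equation*}
u\leq\frac{\varphi(x)+\varphi(z)}2<\frac{\varphi(z)+\varphi(x')}2\leq u'.
\end{equation*}
So $[u,u']$ contains an interval of length $\frac12(\varphi(x')-\varphi(x))$ that contains $\varphi(z)$. All points within $r$ of $\varphi(z)$ belong to $U$. Hence
\begin{eqnarray*}
\min\left\{r,\frac{\varphi(x')-\varphi(x)}2\right\} & \leq & \mathrm{Leb}(U\cap[u,u'])\ =\ \frac r2(\Lambda(u')-\Lambda(u))\\
& \leq & \frac r2(S_{t'}-S_t)\ <\ \frac r2(\delta+\delta')\ \leq\ r.
\end{eqnarray*}
It follows that $\varphi(x')-\varphi(x)<r(\delta+\delta')\leq2r$. In particular, two of the points $\varphi(x),\varphi(z),\varphi(x')$ are less than $r$ apart, so $\varepsilon=4r^2$. The claim now follows from Lemma~\ref{pair}(ii).

Step 4 (Unpaired crossings): Consider a level $\sigma\notin\{S_1,\ldots,S_{T+1}\}$. Its crossings alternate in direction. Pair the first with the second, the third with the fourth, and so on. By Step 3, no pair makes a positive contribution to (\ref{levels}). A crossing is left over only if $\sigma$ lies between $0$ and $S_{T+1}$, and it is then the last crossing of $\sigma$.

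Suppose that $S_{T+1}>0$, and let $\tau$ be the last round with $S_\tau\leq0$. Each leftover crossing is upward and occurs in a round $t\geq\tau$. Those in round $\tau$ contribute at most $1$ to the integral, because $|\Delta|\leq1$. If $t>\tau$, then $S_t>0$ and so $u_t>\varphi(\frac12)$. Also $\varphi(y_t)\geq u_t$, since otherwise $\varphi(y_t)$ would be nearer to $u_t$ than $\varphi(x_t)$ is. Thus $y_t>\frac12$, and $g_t\leq s(x_t,y_t)\leq2$ by (\ref{slopes}).

If $S_{T+1}<0$, let $\tau$ be the last round with $S_\tau\geq0$. The same argument shows that leftover crossings after round $\tau$ have $y_t<\frac12$ and $g_t\leq-s(y_t,x_t)\leq2$.

In all cases the integral in (\ref{levels}) is at most $1+2|S_{T+1}|$. Together with (\ref{counter}), this proves the proposition.\hfill $\Box$\\

The two main terms in Proposition~\ref{upper} reflect two dangers. A slow imitator is beaten by an opponent who keeps playing a dominant action. A fast imitator is beaten by an opponent who pulls her up with one large deviation and then leads her back down with many small ones. The next result shows that no rule escapes both.

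\begin{prop}\label{lower} Let $0<r\leq1$. Every blind rule, deterministic or randomized, has loss at least $\frac1{64}\min\{N(r),Tr^2\}$ on $\mathcal{L}(X)$ over $T$ rounds.
\end{prop}

\noindent \textsc{Proof. } For $x,y\in[0,1]$ define the skew-symmetric function
\begin{equation*}
\Gamma(y,x)=(x-y)\min\{x,y\}.
\end{equation*}
Its derivative in $y$ is $x-2y$ for $y\leq x$ and $-x$ for $y\geq x$. Hence $\Gamma\in\mathcal{L}([0,1])$. We use only the games
\begin{equation}\label{tests}
\pm(y-x)\qquad\mbox{and}\qquad\tfrac12\left[\Gamma(y,x)+\lambda(y-x)\right],\quad|\lambda|\leq1.
\end{equation}
Their restrictions to $X$ belong to $\mathcal{L}(X)$. They are convex in $x\in[0,1]$, so by Jensen's inequality we may replace the player's action by its expectation. From now on, $x_t\in[0,1]$ is a deterministic function of $y_1,\ldots,y_{t-1}$, and we construct the actions $y_t\in X$ recursively. As before, $S_t=\sum_{i<t}(y_i-x_i)$.

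The loss is at least $\frac12$. Indeed, the opponent can always play an endpoint that is at least $\frac12$ away from $x_1$, in that game $\pm(y-x)$ in which this endpoint is dominant. So we may assume that $N=N(r)\geq10$.

Take $N$ actions that are pairwise at least $r$ apart. After a reflection if necessary, at least half of them lie in $[0,\frac12]$. Put $k=\lfloor(N-2)/4\rfloor$, so that $2k+1\leq N/2$ and $k\geq N/8$. Select among them actions $b_{-k}<\cdots<b_k\leq\frac12$. Define a nondecreasing function $p:\mathbb{R}\longrightarrow[-1,1]$ by
\begin{equation*}
p(\sigma)=b_j-\frac r4,\qquad\mbox{where }j=\max\{-k,\min\{k,\lfloor8\sigma\rfloor\}\}.
\end{equation*}
As long as $|S_t|<k/8$, the opponent sets $j=\lfloor8S_t\rfloor\in\{-k,\ldots,k-1\}$ and plays
\begin{equation*}
y_t=\left\{\begin{array}{ll} b_j & \mbox{if }x_t\geq b_j+r/4,\\ 1 & \mbox{otherwise.}\end{array}\right.
\end{equation*}
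We claim that in every such round
\begin{equation}\label{gain}
\Gamma(y_t,x_t)+\int_{S_t}^{S_{t+1}}p(\sigma)\,d\sigma\geq\frac{r^2}{16}.
\end{equation}

Case A ($y_t=b_j$): The counter falls by $\delta=x_t-b_j\geq r/4$, and $\Gamma(y_t,x_t)=b_j\delta$. Below $S_t$ we have $p\leq b_j-r/4$. So the left-hand side of (\ref{gain}) is at least $\delta r/4\geq r^2/16$.

Case B ($y_t=1$): Here $x_t<b_{j+1}\leq\frac12$, so the counter rises by $\delta=1-x_t>\frac12$. Since $\Gamma(1,x_t)=-x_t\delta$, the left-hand side of (\ref{gain}) is the integral of $p-x_t$ over $[S_t,S_t+\delta]$. The part of this interval below $(j+1)/8$ has length at most $\frac18$, and there $p-x_t\geq-r/2$. The rest has length at least $\frac38$, and there $p-x_t\geq b_{j+1}-b_j-r/2\geq r/2$. So the integral is at least $r/8\geq r^2/16$.

Suppose that $|S_t|\geq k/8$ for some $t\leq T+1$. From the first such $t$ on, let the opponent play $1$ if $S_t>0$ and $0$ if $S_t<0$. In one of the games $\pm(y-x)$ he then gains at least $k/8\geq N/64$.

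Otherwise (\ref{gain}) holds in all $T$ rounds. Choose $\lambda\in[-1,1]$ with $\int_0^{S_{T+1}}p=\lambda S_{T+1}$. Summing (\ref{gain}) gives
\begin{equation*}
\sum_{t=1}^T\left[\Gamma(y_t,x_t)+\lambda(y_t-x_t)\right]\geq\frac{Tr^2}{16}.
\end{equation*}
Because the rule is blind, its play does not depend on $\lambda$. So the opponent gains at least $Tr^2/32$ in one of the games (\ref{tests}).\hfill $\Box$\\

The two propositions match for every action set. Recall that
\begin{equation*}
\kappa(X,T)=\inf_{r>0}\max\{N(r),Tr^2\}.
\end{equation*}
This number is nondecreasing in $T$. Letting $r$ decrease to $0$ or to $1$ shows that $1\leq\kappa(X,T)\leq\min\{|X|,T\}$. If $X$ contains $n$ points that are pairwise at least $h$ apart, then $\kappa(X,T)\geq n$ for $T\geq n/h^2$. Hence
\begin{equation}\label{limit}
\sup_T\kappa(X,T)=|X|,
\end{equation}
where $|X|=\infty$ if $X$ is infinite.

\begin{theo}\label{main} Let $X\subseteq[0,1]$ be compact with $0,1\in X$.
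\begin{itemize}
\item[(i)] There is a deterministic blind rule whose loss on $\mathcal{L}(X)$ over $T$ rounds is at most $96\,\kappa(X,T)$ for all $T$.

\item[(ii)] For every $T$, every deterministic or randomized blind rule has loss at least $\frac1{64}\kappa(X,T)$ on $\mathcal{L}(X)$ over $T$ rounds.
\end{itemize}
\end{theo}

\noindent \textsc{Proof. } (i): First fix $T$. Choose $r$ such that $K=\max\{N(r),Tr^2\}\leq\frac{24}{23}\kappa(X,T)$. If $r\leq\frac12$, partial imitation with the linear scale loses at most $23K$ by Proposition~\ref{upper}. If $r>\frac12$, any rule loses at most $T\leq4K$. So some deterministic rule loses at most $24\,\kappa(X,T)$ over any number of rounds up to $T$.

To remove the dependence on $T$, play in phases $i=0,1,\ldots$ of lengths $T_i=\sup\{T:\kappa(X,T)\leq2^i\}\geq1$. If $T_i$ is finite, start the rule for horizon $T_i$ afresh in phase $i$. If $T_i$ is infinite, then $|X|\leq2^i$ by (\ref{limit}). In that case start partial imitation with $r$ smaller than all distances between actions, and use it forever. It loses at most $16|X|+3$. Either way, every initial segment of phase $i$ costs at most $24\cdot2^i$.

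Given $T$, choose $i\geq0$ with $2^{i-1}<\kappa(X,T)\leq2^i$. Then $T\leq T_i$, so the first $T$ rounds lie within phases $0,\ldots,i$. They cost at most $24\cdot2^{i+1}\leq96\,\kappa(X,T)$.

(ii): Write $\kappa=\kappa(X,T)$ and let $0<r<\sqrt{\kappa/T}\leq1$. Then $Tr^2<\kappa$, and so $N(r)\geq\kappa$ by the definition of $\kappa$. By Proposition~\ref{lower} the loss is at least $Tr^2/64$. Now let $r$ increase to $\sqrt{\kappa/T}$.\hfill $\Box$\\

Balancing $N(r)$ against $Tr^2$, and using (\ref{limit}) for the last item, gives the following rates.

\begin{cor}\label{rates} The least loss of a blind rule on $\mathcal{L}(X)$ over $T\geq2$ rounds
\begin{itemize}
\item[(i)] has order $T^{1/3}$ if $X=[0,1]$,

\item[(ii)] has order $\min\{n,T^{1/3}\}$, uniformly in $n$, if $X$ consists of $n$ equally spaced actions,

\item[(iii)] has order $T^{d/(d+2)}$ if $N(r)$ has order $r^{-d}$ as $r\to0$,

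\item[(iv)] has order $\log T$ if $X=\{0\}\cup\{1,\frac12,\frac14,\ldots\}$,

\item[(v)] is bounded in $T$ if and only if $X$ is finite. In that case its supremum over $T$ has order $|X|$, however the actions are spaced.
\end{itemize}
\end{cor}

For $a>0$, the set $\{0\}\cup\{j^{-a}:j=1,2,\ldots\}$ has $d=1/(1+a)$ and hence a loss of order $T^{1/(2a+3)}$. So every exponent between $0$ and $\frac13$ occurs.

The Lipschitz condition excludes standard contests, in which a very small bid wins the whole prize against a bid of zero. The arcsine scale slows the player down near the ends of the action set, and this is enough to dispense with the condition.

\begin{theo}\label{bounded} Let $X\subseteq[0,1]$ be compact with $0,1\in X$.
\begin{itemize}
\item[(i)] For every $T$ there is a deterministic blind rule whose loss on $\mathcal{B}(X)$ over $T$ rounds is at most $40\,T^{1/3}$.

\item[(ii)] If $X$ is finite, there is a deterministic blind rule whose loss on $\mathcal{B}(X)$ is at most $16|X|+3$ over any number of rounds.

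\item[(iii)] Statements (i), (ii) and (v) of Corollary~\ref{rates} remain true for $\mathcal{B}(X)$.
\end{itemize}
\end{theo}

\noindent \textsc{Proof. } (i): For $T<8$ the trivial bound $T$ suffices. For $T\geq8$ use partial imitation with the arcsine scale and $r=T^{-1/3}$. The range of $\varphi$ is shorter than $1.6$, so $N_\varphi(r)\leq1+1.6\,T^{1/3}$. Proposition~\ref{upper} bounds the loss by $19+29.6\,T^{1/3}\leq40\,T^{1/3}$.

(ii): Apply Proposition~\ref{upper} with the arcsine scale and with $r$ smaller than all distances between points of $\varphi(X)$.

(iii): The upper bounds are (i) and (ii). The lower bounds carry over because $\mathcal{L}(X)\subseteq\mathcal{B}(X)$.\hfill $\Box$\\

Restarting the rule in (i) on phases of lengths $1,2,4,\ldots$ gives one rule that loses at most $200\,T^{1/3}$ for all $T$.

We close this section by examining the hypotheses. First, concavity cannot be weakened to quasiconcavity, although quasiconcavity suffices for a pure saddle point in finite games.

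\begin{ex}\label{quasi} Let $X=\{0,\frac12,1\}$, and let $R$ be rock-paper-scissors on $X$ with payoffs $0$ and $\pm1$. Consider the two games
\begin{equation*}
\Delta_\pm(y,x)=R(y,x)\pm4(y-x).
\end{equation*}
Adjacent entries in a column of $R$ differ by at most $2$. Hence both games have monotone columns and are quasiconcave. Against a deterministic blind rule the opponent can ensure that $R(y_t,x_t)=1$ in every round. His gains in $\Delta_+$ and $\Delta_-$ then average to $T$, so in one of these games he gains at least $T$.
\end{ex}

Second, with two-dimensional actions even the pure saddle point can disappear.

\begin{ex}\label{triangle} The function $\Delta(y,x)=x_1y_2-x_2y_1$ on $\mathbb{R}^2\times\mathbb{R}^2$ is skew-symmetric and linear in each argument. On $X=\{(1,0),(0,1),(-1,-1)\}$ it is rock-paper-scissors, so every deterministic rule can be beaten in every round.\footnote{The example also shows that Corollary 5 of Duersch, Oechssler, and Schipper (2010), which is stated for concave-convex payoffs on finite subsets of $\mathbb{R}^m$, requires $m=1$.}
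\end{ex}

Finally, concavity and a pure saddle point of value zero do not by themselves allow a loss below $\sqrt{T}$. The next result shows this on an interval without symmetry, and on a disc with symmetry.

\begin{prop}\label{root} Let $X$ be the closed unit ball of $\mathbb{R}^m$. Let either $m=1$ and $A$ be the identity, or $m=2$ and $A$ be a rotation by a right angle. Consider the class of zero-sum games in which the opponent's payoff is
\begin{equation*}
\langle\lambda-Ax,y-x\rangle\qquad\mbox{or}\qquad\langle\lambda,y-x\rangle,\qquad\|\lambda\|\leq1.
\end{equation*}
These games are linear in $y$, convex in $x$, and have pure saddle points of value zero. For $m=2$ they are symmetric. Yet every deterministic or randomized blind rule has loss at least $\sqrt{T}/8$ on this class over $T$ rounds.
\end{prop}

\noindent \textsc{Proof. } The map $A$ is orthogonal and $\langle Aw,w\rangle\geq0$ for all $w$, with equality if $m=2$. This gives convexity in $x$, and skew-symmetry for $m=2$. A saddle point of value zero is $x=y=A^{-1}\lambda$ in the first game. In the second, both players choose a maximizer of $\langle\lambda,\cdot\rangle$ on $X$.

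As in Proposition~\ref{lower}, we may replace $x_t$ by its expectation. Let $S_t=\sum_{i<t}(y_i-x_i)$ and $\eta=1/\sqrt{T}$. As long as $\|S_t\|\leq\sqrt{T}/2$, the point $c_t=\eta A^{-1}S_t$ has norm at most $\frac12$. Let $y_t$ be the point at which the ray from $x_t$ through $c_t$ leaves $X$, or any boundary point if $x_t=c_t$. Then $\|y_t-x_t\|\geq\frac12$, and
\begin{eqnarray*}
\lefteqn{\frac\eta2\left(\|S_{t+1}\|^2-\|S_t\|^2\right)-\langle Ax_t,y_t-x_t\rangle}\\
& = & \langle A(c_t-x_t),y_t-x_t\rangle+\frac\eta2\|y_t-x_t\|^2\ \geq\ \frac\eta8.
\end{eqnarray*}
If $\|S_t\|\leq\sqrt{T}/2$ for all $t\leq T+1$, then summation shows that the opponent gains at least $\sqrt{T}/8$ in the first game with $\lambda=\eta S_{T+1}/2$. Otherwise take the first $t$ with $\|S_t\|>\sqrt{T}/2$, and let him play $\lambda=S_t/\|S_t\|$ from then on. He gains at least $\sqrt{T}/2$ in the second game.\hfill $\Box$\\

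For $m=1$ the payoffs in Proposition~\ref{root} are the tangents at $y=x$ of concave symmetric games $f(y)-f(x)$, with $f$ quadratic or linear. Hence the usual first step of online convex optimization, bounding a concave payoff by its tangent, cannot lead to the exponent $\frac13$.

\section{Applications to Relative Payoff Games}

\subsection{Concave Relative Payoffs}

Now let $(X,\pi)$ be a symmetric two-player game that need not be zero-sum, where $X$ is any compact set of at least two real numbers and $\pi(x,y)$ is the payoff from playing $x$ against $y$. As in Duersch, Oechssler, and Schipper (2010), its relative payoff game is the symmetric zero-sum game with
\begin{equation*}
\Delta(y,x)=\pi(y,x)-\pi(x,y).
\end{equation*}
This game is concave if $\pi$ is concave in the own action and convex in the opponent's action. It remains concave if any function $a$ with $a(x,y)=a(y,x)$ is added to $\pi$. After a change of units, Theorem~\ref{bounded} yields:

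\begin{cor}\label{relative} Suppose that the relative payoff game of $(X,\pi)$ is concave and that $|\Delta|\leq M$. Against every opponent, the rule of Theorem~\ref{bounded}(i) guarantees
\begin{equation*}
\sum_{t=1}^T\pi(x_t,y_t)\geq\sum_{t=1}^T\pi(y_t,x_t)-40\,M\,T^{1/3}.
\end{equation*}
If $X$ is finite, the rule of Theorem~\ref{bounded}(ii) never falls behind by more than $M(16|X|+3)$. Neither rule depends on $\pi$ or on $M$.
\end{cor}

Every concave symmetric zero-sum game $\Delta$ is the relative payoff game of $\pi=\frac12\Delta$, which is concave in the own action and convex in the opponent's. So the lower bounds of Section 2 apply to such games as well.

\subsection{Finite Population Evolutionary Stable Strategy}

Schaffer (1988) calls an action $x^*$ a finite population evolutionary stable strategy (fESS) if no mutant earns more than the incumbent. With two players this means that $\Delta(y,x^*)\leq0$ for all $y\in X$. Thus the function
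\begin{equation*}
G(x)=\sup_{y\in X}\Delta(y,x)\geq0
\end{equation*}
vanishes exactly at the fESS. An opponent who exploits each action of a partial imitator as far as he can teaches her such a strategy, at least approximately.

\begin{cor}\label{fESS} Under the assumptions of Corollary~\ref{relative}, suppose that in every round the opponent chooses $y_t$ with $\Delta(y_t,x_t)=G(x_t)$.
\begin{itemize}
\item[(i)] If $X$ is finite, the rule of Theorem~\ref{bounded}(ii) plays a fESS in all but finitely many rounds.

\item[(ii)] If $X$ is an interval, the average $\bar x$ of the first $T$ actions of the rule of Theorem~\ref{bounded}(i) satisfies $G(\bar x)\leq40\,M\,T^{-2/3}$.
\end{itemize}
\end{cor}

\noindent \textsc{Proof. } Corollary~\ref{relative} bounds $\sum_tG(x_t)$. In (i) this series converges, and its nonnegative terms take finitely many values. So only finitely many terms are positive. In (ii) the function $G$ is convex, being a supremum of convex functions, and Jensen's inequality applies.\hfill $\Box$

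\subsection{Examples}

Corollary~\ref{relative} covers familiar games without an exact potential, in which the guarantee for tit-for-tat fails.

\begin{ex}[Rent Seeking] Two players bid $x,y\in[0,v]$ for a prize $v>0$. Payoffs are $\pi(x,y)=v\frac{x}{x+y}-x$, with $\pi(0,0)=0$ (Tullock, 1980). Away from the origin,
\begin{equation*}
\Delta(y,x)=v\,\frac{y-x}{y+x}-(y-x).
\end{equation*}
This game is concave with $|\Delta|\leq v$, and it is discontinuous at the origin. An opponent who cycles through the bids $v/2$, $v$, $0$ gains $v/3$ per cycle against tit-for-tat. For $T\geq8$, the rule of Theorem~\ref{bounded}(i) is
\begin{equation*}
x_t=v\sin^2u_t,\qquad u_1=\arcsin\sqrt{1/2},\qquad u_{t+1}=u_t+\frac{y_t-x_t}{2v\,T^{1/3}}.
\end{equation*}
It falls behind by at most $40\,v\,T^{1/3}$. If bids must be whole units of money, the rule of Theorem~\ref{bounded}(ii) falls behind by a bounded amount.
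\end{ex}

\begin{ex}[Cournot Duopoly with Nonlinear Demand] Let $X=[0,1]$ and $\pi(x,y)=xP(x+y)-c(x)$. Suppose that the cost function $c$ is convex, and that inverse demand $P$ is twice continuously differentiable on $[0,2]$ with $Q\,|P''(Q)|\leq-2P'(Q)$. An instance is $P(Q)=e^{-Q}$. Then
\begin{equation*}
\Delta(y,x)=(y-x)P(x+y)-c(y)+c(x).
\end{equation*}
The first term has second derivative $2P'+(y-x)P''\leq0$ in $y$. So the relative payoff game is concave and bounded, and Corollary~\ref{relative} applies. The cross derivative of that term is $(y-x)P''$, so relative payoffs are additively separable only if demand is affine. A firm that observes neither prices nor costs nor profits, but only its rival's output, can thus keep its average profit from falling more than $O(T^{-2/3})$ below its rival's.
\end{ex}

\end{document}
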